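# Facets of Bounded Packing Number for the Axial Assignment Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

The axial $k$-index assignment problem, $k\ge3$, asks for a cheapest partition of the union of $k$ disjoint $n$-sets into tuples having one element in each set. For $k=3$, Balas and Saltzman determined the facets induced by clique inequalities and separated them in $O(n^4)$ time. We study all valid inequalities with nonnegative integer coefficients whose support contains at most $p$ pairwise disjoint tuples. These include all such inequalities with right-hand side at most $p$.

For $n\ge 3p+1$, we show that the nontrivial facets they define correspond exactly to the facets they define for the set packing relaxation, the rows of the constraint matrix excepted. For fixed $k$ and $p$, these facets fall into finitely many classes. Again for fixed $k$ and $p$, we find a most violated inequality of the family in $O(m+n^p)$ steps, where $m$ is the number of positive components of the given solution to the linear programming relaxation. In particular, for $k=3$ all these inequalities with right-hand side at most 3 are separated in time linear in the number of variables. If the bound on the right-hand side is part of the input, separation is NP-hard.

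## 1. Introduction

Let $V_1,\dots,V_k$, $k\ge3$, be disjoint $n$-sets, and call the elements of their union $V$ *nodes*. A *tuple* is a set consisting of one node from each $V_i$, and $S$ is the set of all $n^k$ tuples. A *matching* is a set of pairwise disjoint tuples, and an *assignment* is a matching that covers $V$. With $A$ the incidence matrix of nodes versus tuples and $e$ a vector of ones, the *axial $k$-index assignment problem* is

$$\min\{cx \mid Ax=e,\ x\in\{0,1\}^S\}.$$

We associate with it the polytopes

$$P=\{x\ge0\mid Ax=e\},\qquad P_I=\operatorname{conv}\{x\in\{0,1\}^S\mid Ax=e\},$$

$$\tilde P_I=\operatorname{conv}\{x\in\{0,1\}^S\mid Ax\le e\}.$$

A facet of $P_I$ is *trivial* if it is defined by some $x_s\ge0$. For a vector $a$ and a set $M$ of its indices, we write $a(M)=\sum_{s\in M}a_s$.

For a nonnegative integer vector $a$, let $\nu(a)$ be the maximum of $a(M)$ over all matchings $M$. Every matching extends to an assignment, so $\nu(a)$ is the least right-hand side that makes $ax\le\nu(a)$ valid for either $P_I$ or $\tilde P_I$. The *packing number* $\rho(a)$ is the largest size of a matching contained in the support of $a$. Clearly $\rho(a)\le\nu(a)$. For a positive integer $p$ and $r\in\{1,2,\dots,\infty\}$, let

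$$\mathcal I(p,r)=\{\,ax\le\nu(a)\mid a\in\mathbb Z_+^S\setminus\{0\},\ \rho(a)\le p,\ \nu(a)\le r\,\}.$$

Thus the undominated members of $\mathcal I(1,1)$ are the clique inequalities of the intersection graph of $A$. The family $\mathcal I(p,p)$ is obtained by requiring only that the right-hand side be at most $p$. The family $\mathcal I(p,\infty)$ places no bound on the coefficients.

For $k=3$, Balas and Saltzman [4] showed that there are three classes of cliques and that two of them induce facets of $P_I$. They also gave an $O(n^4)$ separation procedure, which Balas and Qi [3] improved to $O(n^3)$. Gwan and Qi [11] introduced the bull and comb facets, and separated the bulls with right-hand side 2 in $O(n^3)$ time. Dokka and Spieksma [9] found a further class with right-hand side 2, the wall facets, with a polynomial separation routine. Dokka, Mourtos and Spieksma [8] separated two classes of facets in time linear in the support of the given point, and indicated an extension to $k$ indices. For general $k$, the dimension of $P_I$ is due to Appa, Magos and Mourtos [2], and Magos and Mourtos [12] gave classes of clique facets with polynomial separation procedures.

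Each of these papers deals with particular classes of inequalities. The closest result we know that covers a whole family is due to Chan and Lau [7]. They used the bounded kernels of intersecting families [5] to express all clique inequalities of a $k$-uniform hypergraph, for fixed $k$, by a linear program of polynomial size. The degree of that polynomial depends on the size of the kernel.

In this paper we treat $\mathcal I(p,r)$ as a whole.

- In Section 2 we show that each member is dominated by one whose coefficients depend on at most $2(kp)^k$ nodes.
- In Section 3 we show that, for $n\ge3p+1$, the facets of $\tilde P_I$ in the family, other than the rows, correspond one to one to the nontrivial facets of $P_I$ in the family. The bound on $n$ is sharp for $k=3$, $p=1$. For fixed $k$ and $p$ we obtain finitely many classes of facets.
- Section 4 contains the main result. For fixed $k,p,r$ and any $x\in P$ with $m$ positive components, a member maximizing $ax/\nu(a)$ can be found in $O(m+n^p)$ steps. This is $O(m)$ for all clique inequalities, whatever the fixed $k$, and it is linear in the number of variables whenever $p\le k$. If a fixed additive error in the ratio is tolerated, $O(m)$ steps suffice for every fixed $p$.
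- In Section 5 we show that, for $r\ge p\ge3$, exact separation is at least as hard as finding a $p$-clique in a 3-uniform hypergraph.

The constants in our time bounds grow very rapidly with $k$ and $p$, and we make no claim of practical efficiency.

## 2. The Kernels of Valid Inequalities

A *partial tuple* is a nonempty subset of a tuple. For $K\subseteq V$, let $\mathcal T(K)$ be the set of partial tuples contained in $K$. A *packing* is a set of pairwise disjoint partial tuples, and $V(M)$ is the set of nodes covered by a packing $M$.

A *pattern on $K$* is a function $w:\mathcal T(K)\to\mathbb Z_+$, with the convention $w(\emptyset)=0$. We define $\nu(w)$ and $\rho(w)$ as before, using packings in $\mathcal T(K)$ in place of matchings. The pattern is *admissible* if $\rho(w)\le p$ and $\nu(w)\le r$. It is *monotone* if $T\subseteq U$ implies $w(T)\le w(U)$.

We call $s\cap K$ the *trace* of the tuple $s$ on $K$, and put

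$$a^w_s=w(s\cap K)\quad(s\in S),\qquad y_K(T)=\sum\{x_s\mid s\cap K=T\}\quad(T\in\mathcal T(K)).$$

For example, a class 2 clique of [4] is obtained by taking for $K$ a triplet, with $w(T)=1$ if $|T|\ge2$ and $w(T)=0$ otherwise.

**Proposition 2.1.** For every pattern $w$ on $K$, we have $a^wx=wy_K$, $\nu(a^w)\le\nu(w)$ and $\rho(a^w)\le\rho(w)$.

*Proof.* The equation follows by grouping the tuples by their traces. The inequalities hold because the nonempty traces of the tuples of a matching form a packing. ∎

Throughout the paper, $q=2(kp)^k$. The next theorem extends the existence of bounded kernels [5] from intersecting families to weighted ones. The tree in its proof is the device used by Monien [13] to construct representative families.

**Theorem 2.2.** For every member $ax\le\nu(a)$ of $\mathcal I(p,r)$ there is a monotone admissible pattern $w$ on a set $K$ such that $|K|\le q$, $a\le a^w$ and $\nu(w)=\nu(a)$.

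*Proof.* Consider the patterns $u$ on $V$ with $u(s)\ge a_s$ for all $s\in S$, $\nu(u)=\nu(a)$ and $\rho(u)\le p$. There are finitely many, and $a$, extended by zeros, is one of them. Let $u$ be a componentwise maximal one.

Call a packing, possibly empty, *positive* if $u$ is positive on all its members. For a positive packing $M$, put $c(M)=\nu(a)$ if $|M|=p$, and $c(M)=u(M)$ otherwise. For $D\subseteq V$, let $f(D)$ be the maximum of $c(M)$ over positive packings with $V(M)\cap D=\emptyset$, and let $M_D$ attain it. Then $f$ is nonincreasing and $f(\emptyset)=\nu(a)$. We claim that

$$u(T)=\nu(a)-f(T),\qquad T\in\mathcal T(V).\tag{2.1}$$

If $|M_T|=p$, then $u(T)=0$, since $\rho(u)\le p$. Otherwise $u(T)+u(M_T)\le\nu(a)$. This proves "$\le$" in (2.1). If the inequality were strict, every positive packing avoiding $T$ would have fewer than $p$ members and weight less than $\nu(a)-u(T)$. We could then increase $u(T)$ by 1, contrary to maximality. Hence (2.1) holds, and in particular $u$ is monotone.

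Form a tree with root $\emptyset$, in which a set $D$ with $|D|<k$ has the children $D\cup\{v\}$, $v\in V(M_D)$. Let $K$ be the union of the sets in the tree. Since $|V(M_D)|\le kp$, we have $|K|\le\sum_{i=1}^k(kp)^i\le q$.

Given a partial tuple $T$, start at the root, and as long as $V(M_D)$ meets $T$, move to a child obtained by adding a node of $T$. If $|D|=k$ is reached, then $D=T$ and $M_D$ avoids $T$. So in every case we stop at some $D\subseteq T\cap K$ for which $M_D$ avoids $T$. Then

$$f(T)\ge c(M_D)=f(D)\ge f(T\cap K)\ge f(T).$$

By (2.1), $u(T)=u(T\cap K)$, and this includes the case $T\cap K=\emptyset$.

Let $w$ be the restriction of $u$ to $\mathcal T(K)$. Then $a\le a^w$, and $\nu(a)\le\nu(a^w)\le\nu(w)\le\nu(u)=\nu(a)$. ∎

Even when $r=\infty$, only finitely many patterns on a given set matter.

**Lemma 2.3.** For each nonempty $K$ there is a finite list $\mathcal L(K)$ of nonzero admissible patterns with the following property: for every $y\ge0$, some member of the list maximizes $wy/\nu(w)$ over all nonzero admissible patterns on $K$. Up to the names of the nodes, the list depends only on $p$, $r$ and the numbers $|K\cap V_i|$.

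*Proof.* If $r<\infty$, list all nonzero admissible patterns. If $r=\infty$, consider each $G\subseteq\mathcal T(K)$ that has no $p+1$ pairwise disjoint members. List one positive integer multiple of each nonzero vertex of the rational polytope

$$\{w\in\mathbb R^G_+\mid w(M)\le1\text{ for all packings }M\subseteq G\},$$

chosen so that it is integral. A linear function with nonnegative coefficients attains its maximum over this polytope at such a vertex. ∎

For $x\in P$, let $\Lambda=\Lambda(x)$ be the supremum of $ax/\nu(a)$ over $\mathcal I(p,r)$. The rows of $A$ give members with ratio 1, so $\Lambda\ge1$. Some member is violated by $x$ if and only if $\Lambda>1$.

**Corollary 2.4.** Every admissible pattern satisfies

$$a^wx\le\Lambda\,\nu(w).\tag{2.2}$$

Equality holds for some nonzero monotone admissible pattern on at most $q$ nodes.

*Proof.* Inequality (2.2) follows from Proposition 2.1. By Theorem 2.2 and Lemma 2.3, $\Lambda$ is the largest of the finitely many ratios $a^wx/\nu(w)$ with $|K|\le q$ and $w\in\mathcal L(K)$. So $\Lambda$ is attained by a member of $\mathcal I(p,r)$. Apply Theorem 2.2 to that member. ∎

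## 3. Facets of $P_I$ Induced by Facets of $\tilde P_I$

Since $P_I$ is a face of $\tilde P_I$, a facet of $\tilde P_I$ need not induce a facet of $P_I$. In this section we show that, apart from the rows, it does so whenever its packing number is less than $n/3$.

We use two standard facts about set packing polytopes [14, 15].

1. They are full-dimensional, and every facet other than a nonnegativity constraint has nonnegative coefficients and a positive right-hand side.
2. *Sequential lifting.* Suppose an inequality with nonnegative integer coefficients and positive right-hand side defines a facet of the packing polytope on a subset of the columns. Then the remaining columns can be given nonnegative integer coefficients so that, with the same right-hand side, it defines a facet of the whole polytope.

A *box* is the set of tuples with one node in each of $k$ nonempty sets $W_i\subseteq V_i$, called its *sides*. For $\lambda\in\mathbb R^V$, note that $(\lambda A)_s=\sum_{v\in s}\lambda_v$. Part (a) of the next lemma is known [2, 4]; we include its short proof.

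**Lemma 3.1.** Let $B$ be a box.

(a) Suppose the sides of $B$ have the same size, at least 3, and $\beta(M)$ is the same for all matchings $M\subseteq B$ that cover the sides. Then $\beta=\lambda A$ on $B$ for some $\lambda$.

(b) $\lambda A$ vanishes on $B$ if and only if $\lambda$ is constant on each side and the $k$ constants sum to zero.

(c) Suppose $\lambda A$ vanishes on each of a family of pairwise intersecting boxes contained in $B$, whose sides together cover the sides of $B$. Then $\lambda A$ vanishes on $B$.

*Proof.* (a) Let $u,u'$ be distinct nodes of one side. Let $T,T'$ be disjoint sets, each containing one node from every other side. Extend $\{T\cup\{u\},T'\cup\{u'\}\}$ to a matching in $B$ that covers the sides. Exchanging $u$ and $u'$ gives

$$\beta_{T\cup\{u\}}-\beta_{T\cup\{u'\}}=\beta_{T'\cup\{u\}}-\beta_{T'\cup\{u'\}}.$$

Any two such sets $T,T'$ are disjoint from a common third one, so this difference does not depend on $T$. Changing the nodes of a fixed tuple one at a time now gives the assertion.

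(b) Compare tuples that differ in one node.

(c) By (b), $\lambda$ is constant on each side of each box of the family. The constants agree because the boxes intersect pairwise. ∎

By part (a), for $n\ge3$ every equation valid on $P_I$ is a combination of the equations $Ax=e$. Hence a nonempty proper face $F=\{x\in P_I\mid ax=\nu(a)\}$ is a facet if and only if the left-hand side of every equation valid on $F$ has the form $\mu a+\lambda A$.

Call a matching $M$ *tight* if $a(M)=\nu(a)$, and let $\mathcal M(a)$ be the set of tight matchings contained in the support of $a$. For $M\in\mathcal M(a)$, let $B(M)$ be the set of tuples disjoint from $V(M)$. Then $a$ vanishes on $B(M)$. The tight matchings are exactly the sets $M\cup M'$ with $M\in\mathcal M(a)$ and $M'$ a matching in $B(M)$. If $\rho(a)\le p$ and $n\ge3p+1$, the sets $B(M)$ are boxes with sides of size at least 3, and any three of them intersect.

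**Theorem 3.2.** Let $n\ge3p+1$. Suppose a member $ax\le\nu(a)$ of $\mathcal I(p,\infty)$ defines a facet of $\tilde P_I$, and $a$ is not a multiple of a row of $A$. Then it defines a nontrivial facet of $P_I$. Two such inequalities define the same facet of $P_I$ only if they are proportional.

*Proof.* Every equation satisfied by all tight matchings is a multiple of $ax=\nu(a)$. Therefore every tuple lies in some tight matching, and every node is left uncovered by some tight matching. In particular, the sides of the boxes $B(M)$, $M\in\mathcal M(a)$, cover $V$.

Let $F$ be the face of $P_I$ defined by the inequality. Tight matchings extend to assignments in $F$, so $F$ is nonempty and lies in no hyperplane $x_s=0$. If $F=P_I$, then $a=\lambda A$ by Lemma 3.1(a). Since $a$ vanishes on every $B(M)$, Lemma 3.1(c) would give $a=0$. Hence $F$ is proper.

Suppose $\beta x=\beta_0$ on $F$. For $M\in\mathcal M(a)$, every matching in $B(M)$ that covers its sides completes $M$ to a point of $F$. By Lemma 3.1(a), $\beta=\lambda^MA$ on $B(M)$ for some $\lambda^M$.

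Fix $M_0\in\mathcal M(a)$. Apply Lemma 3.1(b) to $B(M)\cap B(M_0)$. It shows that we can add constants with sum zero to $\lambda^M$, one for each side, so that $\lambda^M=\lambda^{M_0}$ on the sides of this intersection.

For any $M,M'\in\mathcal M(a)$, the difference $\lambda^M-\lambda^{M'}$ is constant on each side of $B(M)\cap B(M')$. Each such side contains a node not covered by $M_0$, at which the difference is zero. Thus the functions $\lambda^M$ agree wherever their domains overlap, and they are restrictions of a single $\lambda\in\mathbb R^V$.

Now $\beta'=\beta-\lambda A$ vanishes on every $B(M)$, and $\beta'x$ equals the constant $\beta_0'=\beta_0-\lambda(V)$ on $F$. It follows that $\beta'(M)=\beta'_0$ for every $M\in\mathcal M(a)$, and hence for every tight matching. So $\beta'$ is a multiple of $a$, and $F$ is a facet.

Finally, let $a'$ be another such vector defining $F$. Then $a'=\mu a+\lambda A$ for some $\mu,\lambda$. Fix $M\in\mathcal M(a)$. The boxes $B(M)\cap B(M')$, $M'\in\mathcal M(a')$, intersect pairwise because $n>3p$, and their sides cover those of $B(M)$. Both $a$ and $a'$ vanish on them, hence so does $\lambda A$. By Lemma 3.1(c), $\lambda A$ vanishes on $B(M)$. This holds for every $M\in\mathcal M(a)$, so a second application gives $\lambda A=0$. ∎

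**Theorem 3.3.** Let $n\ge3p+1$. Every nontrivial facet $F$ of $P_I$ defined by a member of $\mathcal I(p,r)$ is defined by a member that also defines a facet of $\tilde P_I$.

*Proof.* Among the members defining $F$, choose one with $\nu(a)$ least.

Suppose some node $v$ is covered by every $M\in\mathcal M(a)$. Since $F$ is nontrivial, each tuple $s$ containing $v$ belongs to an assignment in $F$. The part of that assignment in the support of $a$ belongs to $\mathcal M(a)$, so it covers $v$. Hence $a_s\ge1$. Subtracting row $v$ of $Ax=e$ then gives a member of $\mathcal I(p,r)$ that defines $F$ and has a smaller right-hand side, a contradiction. So the sides of the boxes $B(M)$ cover $V$.

Let $\beta x=\beta_0$ hold for all tight matchings. Adding one tuple to $M\in\mathcal M(a)$ shows that $\beta$ vanishes on $B(M)$. Since $F$ is a facet, $\beta=\mu a+\lambda A$. Then $\lambda A$ vanishes on every $B(M)$, and Lemma 3.1(c) gives $\beta=\mu a$. ∎

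Clique inequalities define facets of $\tilde P_I$ [15], so the case $p=1$ of Theorem 3.2 gives the following.

**Corollary 3.4.** For all $k\ge3$ and $n\ge4$, every clique of the intersection graph of $A$, other than the support of a row, induces a facet of $P_I$. Distinct such cliques induce distinct facets.

The bound $n\ge4$ cannot be lowered. For $k=n=3$, a class 3 clique of [4] has four triplets, each lying in four assignments. Its face therefore has 16 vertices, whereas $\dim P_I=20$. (Theorem 3.7 of the report version of [4] is stated for $n\ge3$; it requires $n\ge4$.)

We next remove the dependence on $n$. Let $Q(K)$ be the convex hull of the incidence vectors of packings in $\mathcal T(K)$. Its *node inequalities* are $\sum_{T\ni v}y_T\le1$, for $v\in K$.

**Proposition 3.5.** Let $w$ be a nonzero pattern on $K$, and let $n\ge3|K|+1$. Then $\nu(a^w)=\nu(w)$ and $\rho(a^w)=\rho(w)$. Moreover, $a^wx\le\nu(w)$ defines a facet of $\tilde P_I$ if and only if $wy\le\nu(w)$ defines a facet of $Q(K)$.

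*Proof.* A packing in $\mathcal T(K)$ has at most $|K|$ members, and each $V_i$ has at least $|K|+2$ nodes outside $K$. So every packing can be completed, by nodes outside $K$, to a matching with the given traces. The added nodes can be chosen to avoid any two prescribed tuples. This proves the first assertion. Also, a matching is tight exactly when its nonempty traces form a packing of weight $\nu(w)$, which we call a tight packing.

Suppose $a^w$ defines a facet, and let $\gamma y=\gamma_0$ hold for all tight packings. Put $\beta_s=\gamma(s\cap K)$, with $\gamma(\emptyset)=0$. Then $\beta x=\gamma_0$ holds for all tight matchings. So $\beta$ is a multiple of $a^w$, and $\gamma$ is a multiple of $w$.

Conversely, suppose $w$ defines a facet, and let $\beta x=\beta_0$ hold for all tight matchings. A tuple $s$ disjoint from $K$ can be added to some tight matching, so $\beta_s=0$. Let $s,s'$ have the same nonempty trace $T$. Some tight packing contains $T$, since otherwise $y_T=0$ would hold on the facet. Complete its other members so as to avoid $s\cup s'$. Adding either $s$ or $s'$ gives a tight matching, so $\beta_s=\beta_{s'}$.

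Thus $\beta_s=\gamma(s\cap K)$ for a function $\gamma$ that satisfies $\gamma y=\beta_0$ on all tight packings. Hence $\gamma$ is a multiple of $w$, and $\beta$ is a multiple of $a^w$. ∎

**Theorem 3.6.** Let $n\ge3q+1$. The nontrivial facets of $P_I$ defined by members of $\mathcal I(p,r)$ are exactly those defined by the inequalities $a^wx\le\nu(w)$, where

- $w$ is an admissible pattern on a set $K$ with $|K|\le q$, and
- $wy\le\nu(w)$ defines a facet of $Q(K)$ and is not a multiple of a node inequality.

In particular, up to permutations of the sets $V_i$, these facets form a finite list that does not depend on $n$.

*Proof.* If $v\notin K$, some tuple containing $v$ has empty trace. Also, every member of $\mathcal T(K)$ is a trace. Hence $a^w$ is a positive multiple of a row exactly when $w$ is a positive multiple of a node inequality. The listed inequalities therefore define nontrivial facets, by Proposition 3.5 and Theorem 3.2.

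Conversely, by Theorem 3.3, a facet of the stated kind is defined by a member $ax\le\nu(a)$ that defines a facet of $\tilde P_I$. It is not a multiple of a row, since it defines a proper face of $P_I$. Take $w$ from Theorem 2.2. Every tuple lies in a tight matching, so $a\le a^w$ and $\nu(a^w)=\nu(a)$ force $a=a^w$. Now apply Proposition 3.5.

Finally, $Q(K)$ depends only on the numbers $|K\cap V_i|$, and has finitely many facets. ∎

## 4. Detecting Violated Facets

By Corollary 2.4, $\Lambda$ can be found by examining $O(n^q)$ sets $K$. We will lower the exponent from $q=2(kp)^k$ to $p$.

The procedure of [4] rests on the observation that a violated class 3 inequality contains a large component of $x$. For general inequalities, some nodes of $K$ may be involved only through arbitrarily small components. We show that after $p$ nodes have been guessed, each further node that is needed carries a large *fraction* of the weight of a suitable set of tuples.

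In this section $k$, $p$ and $r$ are fixed, with $r=\infty$ allowed. The point $x\in P$ is given by the list of its $m$ positive components, so $n\le m\le n^k$. We count arithmetic operations, comparisons and memory accesses at unit cost. Tables indexed by partial tuples are arrays of size $(n+1)^k$, in which only the entries actually used are initialized [1, Exercise 2.12].

Put $\theta=2^{-q}$. For disjoint $T,D\subseteq V$, write

$$x(T\mid D)=\sum\{x_s\mid T\subseteq s,\ s\cap D=\emptyset\}.$$

**Lemma 4.1.** In $O(m)$ steps one can compute sets $H(T)\subseteq V$, $T\in\mathcal T(V)$, of size bounded by a constant, with the following property. If $D\subseteq V\setminus T$, $|D|\le q$, $v\notin T\cup D$, and

$$x(T\cup\{v\}\mid D)\ge\theta\,x(T\mid D)>0,$$

then $v\in H(T)$.

*Proof.* If $T$ lies in no tuple of the support of $x$, take $H(T)=\emptyset$. Otherwise, for $C\subseteq V\setminus T$, let

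$$N(C)=\{v\notin T\cup C\mid x(T\cup\{v\}\mid C)\ge\tfrac\theta2\,x(T\mid C)>0\}.$$

Each tuple has $k$ nodes, so $|N(C)|\le2k/\theta$. Form a tree with root $\emptyset$, in which a set $C$ with $|C|<q$ has the children $C\cup\{v\}$, $v\in N(C)$. Let $H(T)$ be the union of the sets $N(C)$ over this tree, whose size is bounded by a constant.

Each $N(C)$ is computed by scanning the support tuples that contain $T$. Each tuple contains fewer than $2^k$ sets $T$, so the total work is $O(m)$.

Now let $D$ and $v$ be as in the statement. Starting at the root, add a node of $N(C)\cap D$ as long as there is one. We stop at some $C\subseteq D$ with $N(C)\cap D=\emptyset$, and $x(T\mid C)\ge x(T\mid D)>0$. Therefore

$$x(T\mid D)\ \ge\ x(T\mid C)-\sum_{u\in D\setminus C}x(T\cup\{u\}\mid C)\ \ge\ \Bigl(1-\frac{q\theta}2\Bigr)x(T\mid C)\ \ge\ \tfrac12\,x(T\mid C).$$

Consequently $x(T\cup\{v\}\mid C)\ge x(T\cup\{v\}\mid D)\ge\frac\theta2x(T\mid C)$, and $v\in N(C)$. ∎

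For $Z\subseteq V$, define

$$\operatorname{cl}(Z)=Z\cup\bigcup_{T\in\mathcal T(Z)}H(T),$$

and let $\operatorname{cl}^t$ be the $t$-fold iterate of this operation. It preserves inclusion. If $|Z|\le p$, then $\operatorname{cl}^q(Z)$ has bounded size and can be computed in constant time.

**Theorem 4.2.** There are a set $Z$ with $|Z|\le p$, and a set $L\subseteq\operatorname{cl}^q(Z)$ with $|L|\le q$, such that some nonzero admissible pattern on $L$ satisfies (2.2) with equality.

*Proof.* By Corollary 2.4, choose a nonzero monotone admissible pattern $w$ on a set $K$, with $|K|\le q$ and $a^wx=\Lambda\nu(w)$. For $L\subseteq K$, let $w_L$ be the restriction of $w$ to $\mathcal T(L)$, and write $a^L$ for $a^{w_L}$. By monotonicity, $a^L\le a^K$.

We start with $L=Z=\emptyset$ and enlarge these sets in steps, maintaining $L\subseteq\operatorname{cl}^t(Z)$ after $t$ steps. Suppose that

$$d:=a^Kx-a^Lx=\sum_{U\in\mathcal T(K)}\bigl(w(U)-w(U\cap L)\bigr)\,y_K(U)$$

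is positive. The sum has fewer than $2^q$ terms. So there is a set $U$ such that, with $T=U\cap L$ and $g=w(U)-w(T)$,

$$g\,y_K(U)\ge\theta d>0.\tag{4.1}$$

In particular $g>0$ and $U\not\subseteq L$. We will replace $L$ by $L\cup U$, and distinguish two cases.

*Case 1: $T\ne\emptyset$.* Let $w'$ be the pattern on $L$ obtained from $w_L$ by raising its value at $T$ to $w(U)$. In any packing in $\mathcal T(L)$ that contains $T$, we may replace $T$ by $U$, because $U\setminus T$ lies outside $L$. The result is a packing in $\mathcal T(K)$ whose members have the same weights under $w$ as the original members have under $w'$. Hence $\nu(w')\le\nu(w)$ and $\rho(w')\le\rho(w)$, so $w'$ is admissible. By (2.2),

$$a^Lx+g\,y_L(T)=a^{w'}x\le\Lambda\nu(w)=a^Kx.$$

Thus $g\,y_L(T)\le d$, and (4.1) gives $y_K(U)\ge\theta\,y_L(T)$. For every $v\in U\setminus T$ we obtain

$$x(T\cup\{v\}\mid L\setminus T)\ \ge\ y_K(U)\ \ge\ \theta\,y_L(T)=\theta\,x(T\mid L\setminus T).$$

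The last quantity is positive, since $y_L(T)\ge y_K(U)>0$. By Lemma 4.1, $v\in H(T)$. So $L\cup U\subseteq\operatorname{cl}(L)$, and we leave $Z$ unchanged.

*Case 2: $T=\emptyset$.* Now $g=w(U)$, and $U$ can be added to any packing in $\mathcal T(L)$. Hence $\nu(w_L)\le\nu(w)-g$. By (2.2) and $\Lambda\ge1$,

$$d\ge\Lambda\bigl(\nu(w)-\nu(w_L)\bigr)\ge g.$$

So (4.1) gives $y_K(U)\ge\theta$. Choose any $z\in U$. For every other $v\in U$,

$$x(\{z,v\}\mid\emptyset)\ge\theta=\theta\,x(\{z\}\mid\emptyset).$$

Thus $U\subseteq\operatorname{cl}(\{z\})$, and we add $z$ to $Z$.

In both cases the required inclusion is maintained. Every step enlarges $L$, so after at most $q$ steps we have $d=0$. The sets $U$ arising in Case 2 are pairwise disjoint and have positive weight, so $|Z|\le\rho(w)\le p$. At the end,

$$a^Lx=\Lambda\nu(w)\ge\Lambda\nu(w_L)\ge a^Lx,$$

so $w_L$ is the required pattern. ∎

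**Theorem 4.3.** For fixed $k$, $p$ and $r\le\infty$, and any $x\in P$, a member of $\mathcal I(p,r)$ maximizing $ax/\nu(a)$ can be found, in the form of a pattern, in $O(m+n^p)$ steps.

*Proof.* Consider the following algorithm.

1. Compute $x(T\mid\emptyset)$ and $H(T)$ for all partial tuples $T$ contained in a tuple of the support of $x$.

2. For each $Z\subseteq V$ with $|Z|\le p$, and each nonempty $L\subseteq\operatorname{cl}^q(Z)$ with $|L|\le q$, compute
$$y_L(T)=\sum_{U\in\mathcal T(L),\ U\supseteq T}(-1)^{|U\setminus T|}\,x(U\mid\emptyset),\qquad T\in\mathcal T(L),$$
and evaluate $wy_L/\nu(w)$ for all $w\in\mathcal L(L)$.

3. Return a pattern with the largest ratio found.

The formula in Step 2 is inclusion–exclusion. By (2.2), no ratio exceeds $\Lambda$. By Theorem 4.2 and Lemma 2.3, some ratio equals $\Lambda$. For the returned pattern, Proposition 2.1 shows that $a^wx\le\nu(a^w)$ belongs to $\mathcal I(p,r)$ and has ratio $\Lambda$.

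Step 1 takes $O(m)$ operations. The lists $\mathcal L(L)$ do not depend on $x$ or $n$, so Step 2 takes constant time for each of the $O(n^p)$ sets $Z$. ∎

A most violated inequality need not define a facet, but it is easily exchanged for a violated one that does.

**Corollary 4.4.** Let $n\ge3q+1$. In $O(m+n^p)$ steps one can either establish that $x$ satisfies all of $\mathcal I(p,r)$, or find a facet-defining inequality of $P_I$ violated by $x$. If $p\le2$, that inequality can be chosen from $\mathcal I(p,p)$.

*Proof.* Suppose the algorithm returns a pattern $w$ on $L$ with ratio greater than 1. Then $y_L\notin Q(L)$. In constant time we find a facet $uy\le\nu(u)$ of $Q(L)$ violated by $y_L$, where $u$ is a nonnegative integer vector. By Proposition 3.5, $a^ux\le\nu(u)$ defines a facet of $\tilde P_I$. It is violated by $x$, so it is not a multiple of a row. Its packing number is at most $|L|\le q$, so it defines a facet of $P_I$ by Theorem 3.2.

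Now let $p\le2$, and let $G$ be the support of $w$. The restriction of $y_L$ to $G$ violates a facet $uy\le1$ of the packing polytope on $G$. The vector $u$ is a vertex of

$$\{u\in\mathbb R_+^G\mid u(M)\le1\text{ for all packings }M\subseteq G\}.$$

For $p=1$ this polytope is a unit cube. For $p=2$ it is defined by $0\le u\le e$ and constraints $u_T+u_{T'}\le1$, so its vertices are half-integral [14]. In either case $pu$ is integral. Sequential lifting gives a violated facet of $Q(L)$ with integer coefficients and right-hand side $p$, which we use in the preceding paragraph. ∎

For $p\ge3$ we do not assert that the facet found belongs to $\mathcal I(p,r)$.

The term $n^p$ is needed only for inequalities that are very slightly violated.

**Theorem 4.5.** For fixed $k,p,r$ and fixed $\delta\in(0,1)$, a member of $\mathcal I(p,r)$ with $ax/\nu(a)\ge\Lambda-\delta$ can be found in $O(m)$ steps.

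*Proof.* Let $\Gamma$ be the graph on $V$ in which distinct nodes $u,v$ are adjacent if $x(\{u,v\}\mid\emptyset)\ge\theta\delta$. Its degrees are at most $k/(\theta\delta)$, and it can be built in $O(m)$ steps. It has $O(n)$ connected sets $L$ of at most $q$ nodes. For each of them, evaluate the patterns in $\mathcal L(L)$ as in Step 2 above, and return the best.

To see that this suffices, take $K$ and $w$ as in the proof of Theorem 4.2. Let $K_1,\dots,K_t$ be the components of the subgraph of $\Gamma$ induced by $K$. Every $U\in\mathcal T(K)$ with $y_K(U)\ge\theta\delta$ lies in one component $K_j$, and $y_{K_j}(U)\ge y_K(U)$. The other sets $U$ contribute at most $2^q\theta\delta\,\nu(w)=\delta\nu(w)$ to $a^Kx$. Therefore

$$\sum_j a^{K_j}x\ \ge\ (\Lambda-\delta)\,\nu(w)\ \ge\ (\Lambda-\delta)\sum_j\nu(w_{K_j}).$$

The left-hand side is positive, so some nonzero $w_{K_j}$ has ratio at least $\Lambda-\delta$. ∎

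## 5. The Complexity of Exact Detection

We now show why the exponent in Theorem 4.3 should be expected to grow with $p$. A *$p$-clique* of a 3-uniform hypergraph is a set of $p$ vertices all of whose 3-subsets are edges.

**Theorem 5.1.** Fix $k\ge3$, and let $3\le p\le r<\infty$. Given a 3-uniform hypergraph on $N\ge p+18$ vertices, one can construct a point $x\in P$, with $n=k(N+1)$, such that the following are equivalent:

(i) the hypergraph has a $p$-clique;

(ii) $x$ violates a member of $\mathcal I(p,r)$;

(iii) $x$ violates a member of $\mathcal I(p,p)$ that defines a facet of $P_I$.

The construction takes $O(N^3)$ operations on numbers of $O(\log(Nr))$ bits.

*Proof.* We first construct a fractional matching of triplets, and then complete it to a point of $P$.

*The fractional matching.* Take nodes $(i,c)$ with $0\le i\le N$ and $c\in\{1,2,3\}$, where $c$ indicates the part. The vertices of the hypergraph are $1,\dots,N$. We use three kinds of triplets:

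- $d_i=\{(i,1),(i,2),(i,3)\}$, for $i\ge1$;
- $t_c(i,j)$, for $i\ge1$, $j\ge0$, $i\ne j$, consisting of $(i,c)$ and the two nodes $(j,c')$ with $c'\ne c$;
- the *edge triplets* $\{(i,1),(j,2),(l,3)\}$, one for each edge $\{i,j,l\}$ with $i<j<l$.

Any two triplets $t_c(i,0)$ intersect. Put $N'=N-p$ and $\tau=\binom p3-1$. Define vectors $z^0,g,g'$, zero on all other triplets, by the following table.

| | $d_i$ | $t_c(i,0)$ | $t_c(i,j)$, $j\ge1$ | edge triplets |
|---|---|---|---|---|
| $z^0$ | $1$ | $0$ | $0$ | $0$ |
| $g$ | $-9N'-6(p-1)$ | $3N'$ | $2$ | $0$ |
| $g'$ | $-3N^2-\tau/p$ | $N^2$ | $0$ | $1$ |

Choose $\zeta>0$ with $\zeta r\|g'\|_1<1$, and then $\varepsilon>0$ with $\varepsilon r\|g+\zeta g'\|_1<1$. Both can be reciprocals of integers polynomial in $N$ and $r$. Let

$$z=z^0+\varepsilon(g+\zeta g').$$

At each node $(i,c)$ with $i\ge1$, the entries of $g$ sum to zero and those of $g'$ have negative sum. Together with the choice of $\varepsilon$, this shows that $z\ge0$ and that $z$ has total weight at most 1 at every node.

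For a $p$-subset $J$ of $\{1,\dots,N\}$, let $U_J=J\times\{1,2,3\}$. Let $b^J$ be the incidence vector of the family consisting of all triplets inside $U_J$ and the triplets $t_c(i,0)$ with $i\in J$. A matching contains at most one of the latter. If it contains one, it has room for at most $p-1$ triplets inside $U_J$. Hence $\nu(b^J)=p$.

From the table, $b^Jz^0=p$ and $b^Jg=0$, while $b^Jg'$ is the number of edges inside $J$ minus $\tau$. Thus

$$b^Jz>p\iff J\text{ is a $p$-clique}.\tag{5.1}$$

Moreover, $b^J$ defines a facet of the packing polytope on its support. To see this, let $\beta$ have the same total on all tight matchings. Any triplet $s\subseteq U_J$ belongs to a matching that partitions $U_J$, and in that matching it can be replaced by $t_c(i,0)$ for any $(i,c)\in s$. So $\beta_s=\beta_{t_c(i,0)}$ whenever $(i,c)\in s$. It follows that $\beta$ is constant on the support of $b^J$.

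*Claim.* If a nonnegative integer vector $a$ on the triplets satisfies $\rho(a)\le p$, $\nu(a)\le r$ and $az>\nu(a)$, then the hypergraph has a $p$-clique.

The entries of $a$ are at most $r$. Since $az^0\le\nu(a)$ are integers, the choice of $\varepsilon$ forces $az^0=\nu(a)$. Since $ag$ is an integer, the choice of $\zeta$ then forces $ag\ge0$.

Write $a_i$ for $a_{d_i}$, and choose a $p$-set $J$ containing every $i$ with $a_i>0$. Let $\bar J=\{1,\dots,N\}\setminus J$. For a matching $E$, let $J(E)$ be the set of $i\in J$ such that $d_i$ meets $V(E)$. Adding to $E$ all the $d_i$ that it avoids gives a matching, so

$$a(E)\le\sum_{i\in J(E)}a_i.\tag{5.2}$$

In particular, $a$ vanishes on triplets disjoint from $U_J$.

Consider the following matchings, where $c$ ranges over $\{1,2,3\}$ and $c'<c''$ are the other two values:

- (E1) $\{t_c(i,0),t_c(j,i)\}$ for $i\in J$, $j\in\bar J$, with multiplicity 2;
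- (E2) $\{t_c(i,0),t_{c'}(i,j),t_{c''}(i,j')\}$ for $i\in J$ and ordered pairs of distinct $j,j'\in\bar J$, with multiplicity $1/(N'-1)$;
- (E3) $\{t_c(i,j),t_c(j,i)\}$ for unordered pairs $\{i,j\}\subseteq J$, with multiplicity 2.

Counted with multiplicity, these matchings use each $t_c(i,0)$ with $i\in J$ exactly $2N'+N'$ times. They use every other triplet $t_c(i,j)$ that meets $U_J$ exactly twice. Each $i\in J$ belongs to $J(E)$ exactly $6N'+3N'+6(p-1)$ times. Hence $ag$ is the sum, with these multiplicities, of the quantities $a(E)-\sum_{i\in J(E)}a_i$. As $ag\ge0$, all these matchings satisfy (5.2) with equality.

Equality for (E2) implies that, for $i\in J$, the coefficient of $t_c(i,j)$ is the same for all $j\in\bar J$. Call it $\lambda_{(i,c)}\ge0$, and put $\lambda=0$ outside $U_J$. Define

$$\beta_s=a_s-\lambda(s),\qquad \mu_i=a_i-\lambda(d_i)\quad(i\in J).$$

By the equalities for (E1) and (E2), for $i\in J$ and $j\in\bar J$ the vector $\beta$ equals $\mu_i$ on $d_i$ and on $t_c(i,0)$, and vanishes on $t_c(i,j)$ and $t_c(j,i)$.

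Let $E$ be a matching with at most three triplets. Cover each uncovered node $(i,c)$ with $i\in J(E)$ by a triplet $t_c(i,j)$, using distinct indices $j\in\bar J$ not met by $E$. This is possible because $N'\ge18$. Applying (5.2) to the enlarged matching gives

$$\beta(E)\le\sum_{i\in J(E)}\mu_i.\tag{5.3}$$

Taking $E=\{t_c(i,j)\}$ with $i\in J$, $j\in\bar J$ gives $\mu_i\ge0$.

For distinct $i,j\in J$, apply (5.3) to $t_c(i,j)$ together with $t_{c'}(i,0)$, and then together with $t_c(j,0)$. This gives $\beta_{t_c(i,j)}\le\min\{\mu_i,\mu_j\}$. Equality for (E3) now forces all the $\mu_i$ to have a common value $\mu$, and $\beta_{t_c(i,j)}=\mu$.

Finally, let $h$ be an edge triplet meeting $U_J$. We apply (5.3) in three cases, in which $\{c,c',c''\}=\{1,2,3\}$ in any order.

- If $h\cap U_J=\{(i,c)\}$, the matching $\{h,t_{c'}(i,0)\}$ gives $\beta_h\le0$.
- If $h\cap U_J=\{(i,c),(j,c')\}$, the matching $\{h,t_c(j,i),t_{c''}(j,0)\}$ gives $\beta_h\le0$.
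- If $h=\{(i,1),(j,2),(l,3)\}\subseteq U_J$, the matching $\{h,t_1(j,i),t_3(j,l)\}$ gives $\beta_h\le\mu$.

Thus $\beta\le\mu b^J$ on the support of $z$, and

$$\lambda(U_J)+\mu p=\nu(a)<az\le\lambda(U_J)+\mu\,b^Jz.$$

So $b^Jz>p$, and (5.1) proves the Claim.

*Completion to a point of $P$.* Let $X=\{0,\dots,N\}\times\{1,\dots,k\}$. Lengthen each triplet containing $(i,1)$ by adding the nodes $(i,4),\dots,(i,k)$. This does not change which triplets intersect, and $z$ still has weight at most 1 at every node.

Put $V_t=X\times\{t\}$ for $t\in\mathbb Z_k$. For a lengthened triplet $f$, for $t\in\mathbb Z_k$ and for $v\in X$, define the tuples

$$f^t=\{((i,c),c+t)\mid(i,c)\in f\},\qquad\Delta_v=\{v\}\times\mathbb Z_k.$$

For a vector $z'$ on the triplets, let $\varphi(z')$ have value $z'_f$ on each $f^t$, value $1-\sum_{f\ni v}z'_f$ on $\Delta_v$, and value zero elsewhere. The affine map $\varphi$ takes matchings to assignments, and $x=\varphi(z)$ belongs to $P$.

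(i) ⇒ (iii). The tuples $f^0$ intersect in the same way as the triplets $f$. Let $J$ be a $p$-clique, and transfer $b^J$ to these tuples. By (5.1) the resulting inequality is violated by $x$. Sequential lifting turns it into a violated facet of $\tilde P_I$ with nonnegative integer coefficients and right-hand side $p$. Being violated, it is not a multiple of a row. Since $n\ge3p+1$, Theorem 3.2 applies.

(iii) ⇒ (ii) holds because $p\le r$.

(ii) ⇒ (i). Let $x$ violate the member $ax\le\nu(a)$. Write $a\varphi(z')=\alpha+uz'$, where

$$\alpha=\sum_{v\in X}a_{\Delta_v}\ge0,\qquad u_f=\sum_t a_{f^t}-\sum_{v\in f}a_{\Delta_v}.$$

Every matching $M$ of triplets satisfies $u(M)\le\nu(a)-\alpha$. Hence the positive part $u^+$ of $u$ satisfies

$$\nu(u^+)\le\nu(a)-\alpha<uz\le u^+z.$$

If $u_f>0$, then $a_{f^t}>0$ for some $t$, and disjoint triplets give disjoint tuples. So $\rho(u^+)\le\rho(a)\le p$. The Claim, applied to $u^+$, gives (i). ∎

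For fixed $k$ and $p$, the theorem also covers $\mathcal I(p,\infty)$. Indeed, by Theorem 2.2 and Lemma 2.3, this family cuts off the same points as $\mathcal I(p,r)$ for a sufficiently large constant $r$.

**Corollary 5.2.** For every fixed $k\ge3$, deciding whether a given $x\in P$ violates a member of $\mathcal I(p,p)$ is NP-hard when $p$ is part of the input, and W[1]-hard with parameter $p$. The same holds if only facet-defining members are considered.

*Proof.* For $p\ge3$, the $p$-cliques of a graph are the $p$-cliques of the hypergraph formed by its triangles. Add isolated vertices if necessary, and apply Theorem 5.1 with $r=p$. ∎

Theorem 5.1 does not show that the exponent $p$ in Theorem 4.3 is best possible, since cliques in 3-uniform hypergraphs can be found polynomially faster than by exhaustive search [6, 10]. Nor does it apply to procedures that may return a violated inequality from outside the family.

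## References

[1] Aho, A. V., Hopcroft, J. E. and Ullman, J. D., *The Design and Analysis of Computer Algorithms*. Addison-Wesley, 1974.

[2] Appa, G., Magos, D. and Mourtos, I., "On Multi-Index Assignment Polytopes." *Linear Algebra and its Applications*, 416, 2006, 224–241.

[3] Balas, E. and Qi, L., "Linear-Time Separation Algorithms for the Three-Index Assignment Polytope." *Discrete Applied Mathematics*, 43, 1993, 1–12.

[4] Balas, E. and Saltzman, M. J., "Some Facets of the Tri-Index Assignment Polytope." Report MSRR-511, Carnegie-Mellon University, 1984. Journal version: "Facets of the Three-Index Assignment Polytope." *Discrete Applied Mathematics*, 23, 1989, 201–229.

[5] Calczyńska-Karłowicz, M., "Theorem on Families of Finite Sets." *Bulletin de l'Académie Polonaise des Sciences*, 12, 1964, 87–89.

[6] Chan, T. M., Itakura, R., Ma, Z. and Yu, Y., "The 3-Uniform Hyperclique Hypothesis is False." arXiv:2611.06813, 2026.

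[7] Chan, Y. H. and Lau, L. C., "On Linear and Semidefinite Programming Relaxations for Hypergraph Matching." *Mathematical Programming*, 135, 2012, 123–148.

[8] Dokka, T., Mourtos, I. and Spieksma, F. C. R., "Fast Separation for the Three-Index Assignment Problem." *Mathematical Programming Computation*, 9, 2017, 39–59.

[9] Dokka, T. and Spieksma, F. C. R., "Facets of the Axial Three-Index Assignment Polytope." *Discrete Applied Mathematics*, 201, 2016, 86–104.

[10] Fischer, N., "The Hyperclique Hypothesis is False." arXiv:2611.03880, 2026.

[11] Gwan, G. and Qi, L., "On Facets of the Three-Index Assignment Polytope." *Australasian Journal of Combinatorics*, 6, 1992, 67–87.

[12] Magos, D. and Mourtos, I., "Clique Facets of the Axial and Planar Assignment Polytopes." *Discrete Optimization*, 6, 2009, 394–413.

[13] Monien, B., "How to Find Long Paths Efficiently." *Annals of Discrete Mathematics*, 25, 1985, 239–254.

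[14] Nemhauser, G. L. and Trotter, L. E., "Properties of Vertex Packing and Independence System Polyhedra." *Mathematical Programming*, 6, 1974, 48–61.

[15] Padberg, M., "On the Facial Structure of Set Packing Polyhedra." *Mathematical Programming*, 5, 1973, 199–215.
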